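# Clustering Costs and the Spectrum of the Connectivity Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis summarizes data by a subspace, and clustering summarizes them by a few points. The variance left over by $K-1$ components bounds the $K$-means cost from below, but for general data no converse holds. We ask what happens for the connectivity kernel of Fischer, Roth and Buhmann, and show that there the two quantities nearly coincide on every input. We prove three results: (i) the optimal $K$-means cost is at most twice the left-over variance, and no smaller constant works for all $K$; (ii) a stronger form of this inequality, in which the centers are data objects, characterizes connectivity kernels among all centered Mercer kernels; (iii) $4K-3$ clusters always explain at least as much variance as $K-1$ components, whereas $2K-2$ clusters may not.

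## 1 Introduction

Kernel PCA and kernel $K$-means are often used together. Let $H_K$ be the optimal $K$-means cost, and let $\Lambda_K=\lambda_K+\lambda_{K+1}+\cdots$ be the sum of the trailing eigenvalues of the centered kernel matrix. The spectral relaxation of $K$-means gives $\Lambda_K\le H_K$ [4, 14]. This bound can be useless: distinct points on a line have $\Lambda_2=0$, although $H_K>0$ until every point has its own cluster.

Fischer, Roth and Buhmann [7] introduced the connectivity kernel for extracting elongated structures. They used kernel PCA to speed up clustering and observed that it preserves the coarse cluster structure. They did not ask whether the eigenvalues themselves measure how well the data can be clustered. Later work treats the two sides separately. Draganov et al. [5] solve clustering with centers at data objects exactly on ultra-metrics, and Gorman and Lladser [8] determine the spectra of ultra-metric matrices under a balance condition.

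The best link we can derive from published work comes from column subset selection. For $r\ge k$, some $r$ columns of any matrix reconstruct it with at most $(r+1)/(r+1-k)$ times the optimal rank-$k$ squared error [3, 9]. For the connectivity kernel the columns can be taken to be dendrogram edges, and cutting the selected edges gives
$$H_L\le \frac{L}{L-K+1}\,\Lambda_K\qquad (L\ge K).$$
This factor equals $K$ at $L=K$, and it never reaches 1.

In this paper we prove that every connectivity kernel satisfies
$$H_{4K-3}\;\le\;\Lambda_K\;\le\;H_K\;\le\;2\Lambda_K. \tag{1}$$
In addition, we compute for an arbitrary kernel the exact worst-case ratio between the cost of clustering around data objects and $\Lambda_K$. It is smallest precisely for connectivity kernels. Two examples show that the factor 2 in (1) is optimal, and that $4K-3$ is optimal within a factor of two.

## 2 Clustering and Discarded Variance

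Let $V=\{1,\dots,n\}$ be a set of objects with symmetric nonnegative input dissimilarities. The *effective dissimilarity* $d_{ij}$ is the minimum, over all paths from $i$ to $j$, of the largest dissimilarity on the path. It is an ultra-metric, that is, $d_{ij}\le\max(d_{ik},d_{kj})$. Conversely, every ultra-metric is its own effective dissimilarity. The *connectivity kernel* is $S^c=-\frac12QDQ$, where $D=(d_{ij})$ and $Q$ is the centering matrix [7].

We use an explicit embedding. Represent $D$ by a binary dendrogram whose leaves have height 0 and in which $i$ and $j$ merge at height $d_{ij}$. For an edge $e$, let $w_e\ge0$ be half the height difference of its ends, and let $B_e$ be the set of objects below it. The vectors $x_i=(\sqrt{w_e}\,\mathbf 1[i\in B_e])_e$ satisfy $\|x_i-x_j\|^2=d_{ij}$. Writing $a(B)=\sum_{i\in B}a_i$, we have
$$\Big\|\sum_i a_ix_i\Big\|^2=\sum_e w_e\,a(B_e)^2. \tag{2}$$

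The following notions apply to arbitrary vectors $x_i$, with $d_{ij}=\|x_i-x_j\|^2$ and weights $m_i>0$. A set $A$ has centroid $y_A$ and scatter matrix $\Sigma_A=\sum_{i\in A}m_i(x_i-y_A)(x_i-y_A)^\top$, with $\Sigma_\emptyset=0$. Let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be the eigenvalues of $\Sigma_A$, padded with zeros. We compare
$$\Lambda_K(A)=\sum_{j\ge K}\lambda_j(A),\qquad H_K(A)=\min\sum_\nu\operatorname{tr}\Sigma_{C_\nu},\qquad M_K(A)=\min_{R\subseteq A,\ |R|\le K}\ \sum_{i\in A}m_i\,d(i,R).$$
Here $(C_\nu)$ ranges over partitions of $A$ into at most $K$ clusters, and $d(i,R)=\min_{j\in R}d_{ij}$. The elements of $R$ are called *medoids*. We omit $A$ when $A=V$. For unit weights the nonzero $\lambda_j$ are those of $S^c$, and the optimal path-based clustering cost of [7] is $2H_K$.

The quantity $\Lambda_K$ is the least weighted sum of squared distances to an affine subspace of dimension at most $K-1$. Any $K$ centers lie in such a subspace, so $\Lambda_K\le H_K\le M_K$.

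We need two more standard facts. First, every partition of $A$ satisfies
$$\Sigma_A=\sum_\nu\Sigma_{C_\nu}+\sum_\nu m(C_\nu)(y_{C_\nu}-y_A)(y_{C_\nu}-y_A)^\top. \tag{3}$$
We call the trace of the last sum the *gain* of the partition. For two clusters that sum has rank at most one.

Second, let $Y$ have columns $\sqrt{m_i}(x_i-y_V)$, and let $u=(\sqrt{m_i})_i$. Then $Yu=0$, and $Y^\top Y$ has eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ on $u^\perp$. Hence $\lambda_1$ is the maximum and $\lambda_{n-1}$ the minimum of
$$\Big\|\sum_i a_ix_i\Big\|^2\Big/\sum_i \frac{a_i^2}{m_i}\qquad\text{over } a\ne0 \text{ with } a(V)=0. \tag{4}$$

## 3 A Characterization of the Connectivity Kernel

In this section we show that, for any kernel, the ratio $M_K/\Lambda_K$ is worst on a dataset of only $K+1$ objects. We then evaluate this worst case for ultra-metrics.

**Definition 1.** For $1\le K<n$, let $\kappa_K$ be the least $c\ge0$ such that
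$$\sum_{j\in T}a_j^2\,d(j,T\setminus j)\le c\,\Big\|\sum_{j\in T}a_jx_j\Big\|^2 \tag{5}$$
for all sets $T$ of $K+1$ objects and all $a$ with $a(T)=0$. Put $\kappa_K=\infty$ if there is no such $c$.

**Theorem 1.** *Let $x_1,\dots,x_n$ be arbitrary vectors, $1\le K<n$ and $0\le c<\infty$. If $c\ge\kappa_K$, then $M_K(A)\le c\,\Lambda_K(A)$ for every subset $A$ and all positive weights. If the vectors are distinct, the converse also holds.*

*Proof.* (i) Let $c\ge\kappa_K$. Sets of at most $K$ objects have $M_K=0$, and (5) passes to subsets, so we may take $A=V$.

Let $U$ be the $n\times K$ matrix whose orthonormal columns are $u/\|u\|$ and $K-1$ leading eigenvectors of $Y^\top Y$ in $u^\perp$. For a $K$-set $R$, let $U_R$ consist of the rows in $R$, and put $\pi(R)=(\det U_R)^2$. By the Cauchy–Binet formula, $\pi$ is a probability distribution.

For $T=\{j_0<\dots<j_K\}$, let $b_T\in\mathbb R^n$ have entry $(-1)^r\det U_{T\setminus j_r}$ at $j_r$ and zeros outside $T$. Then $\langle b_T,v\rangle=\det[v,U]_T$ for every $v$. A second use of Cauchy–Binet gives
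$$\sum_T\langle b_T,v\rangle^2=\det\big([v,U]^\top[v,U]\big)=v^\top(I-UU^\top)v.$$
Summing over the rows $v$ of $Y$ yields $\sum_T\|Yb_T\|^2=\Lambda_K$.

Fix $T$ and put $a_j=\sqrt{m_j}\,(b_T)_j$. Since $u$ is a multiple of a column of $U$, we have $a(T)=\langle b_T,u\rangle=0$. Thus $Yb_T=\sum_ja_jx_j$. Also $a_j^2=m_j\pi(T\setminus j)$. Summing (5) over $T$ gives
$$\sum_R\pi(R)\sum_{j\notin R}m_j\,d(j,R)=\sum_T\sum_{j\in T}m_j\,\pi(T\setminus j)\,d(j,T\setminus j)\le c\,\Lambda_K.$$
Some $R$ therefore has cost at most $c\Lambda_K$.

(ii) For the converse, take $A=T$ with $|T|=K+1$ and weights $m_j=1/d(j,T\setminus j)$. Every choice of $K$ medoids costs exactly 1, so $1\le c\Lambda_K(T)=c\lambda_K(T)$. Since $\lambda_K(T)$ is the minimum of (4) on $T$, this is (5). $\square$

The distribution $\pi$ is the projection determinantal process used for column subset selection in [1, 2]. There it loses a factor $K+1$, even though objects are reconstructed by linear combinations of the selected ones. Here each object is replaced by a single medoid, and the geometry of the kernel decides the loss.

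**Theorem 2.** *If $D$ is an ultra-metric, then $\kappa_K\le2$ for all $K$. For any $n\ge3$ distinct vectors, $\kappa_K\ge2$ for all $K$, and $\kappa_2=2$ only if $D$ is an ultra-metric. More precisely, a triple with $d_{12}\le d_{13}=(1-\eta)d_{23}$ and $\eta\ge0$ forces $\kappa_2\ge2+\eta^2/2$.*

*Proof.* (i) In a dendrogram, the edges with $B_e\cap T=\{j\}$ lead from $j$ up to its first merger with another element of $T$. Their lengths $w_e$ sum to $d(j,T\setminus j)/2$. Keeping only these edges in (2), for all $j\in T$, proves (5) with $c=2$.

(ii) Coefficients $1$ and $-1$ on a closest pair of $T$ show that $\kappa_K\ge2$.

(iii) For the given triple take $s=\eta/2\le1/2$ and $a=(1+s,\,s-1,\,-2s)$. The left side of (5) is $N=(2+2s^2)d_{12}+4s^2d_{13}$, and the squared norm is $E=-\sum_{i<j}a_ia_jd_{ij}$. Expanding,
$$N-2E=4s(d_{23}-d_{13})-4s^2(d_{23}-d_{12})\ge\eta^2d_{23}.$$
In particular $E\le N/2\le2d_{23}$, so $N\ge(2+\eta^2/2)E$. As $N>0$, the bound on $\kappa_2$ follows. Finally, $D$ is an ultra-metric exactly when $\eta=0$ for every triple. $\square$

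For distinct objects, then, $M_K\le2\Lambda_K$ holds for all $K$, all subsets and all weights if and only if the centered kernel is a connectivity kernel.

## 4 Approximation Results

We return to the connectivity kernel and prove the two outer inequalities of (1).

**A factor of two with $K$ clusters.** The first is immediate from the previous section.

**Theorem 3.** *Every connectivity kernel satisfies $\Lambda_K\le H_K\le M_K\le2\Lambda_K$ for all $K$.*

*Proof.* For $K<n$, combine theorems 1 and 2. For $K\ge n$ all terms vanish. $\square$

Given the eigenvectors, a sample from $\pi$ can be drawn in $\mathcal O(nK^2)$ operations [2], and its expected cost is at most $2\Lambda_K$. In the other direction, all the values $M_K$ can be obtained from the dendrogram in the time needed to sort $n$ numbers [5]. They determine every $\Lambda_K$ within a factor of two, without computing an eigenvalue.

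**No loss with $4K-3$ clusters.** We first show that four clusters can replace one principal component, and then divide the dendrogram into pieces that each need only one component. The first step rests on a special configuration.

**Definition 2.** A *chain* is a sequence of weighted points $z_i=\sum_{p<i}\sqrt{\ell_p}\,e_p$, $1\le i\le r$, with orthonormal vectors $e_p$ and steps $\ell_p\ge0$. The *cut* at $p$ separates $\{1,\dots,p\}$ from the remaining points.

The next lemma is a weighted Hardy inequality in the tradition of [11, 12]. We prove it because we need its constant.

**Lemma 1.** *Every chain with $r\ge2$ has a cut with gain at least $\lambda_1/2$.*

*Proof.* Normalize the total weight to 1 and put $F_p=m_1+\dots+m_p$. For $p\le q$, the indicators of $i>p$ and $i>q$ have covariance $c_{pq}=c_{qp}=F_p(1-F_q)$. Set
$$\phi(s)=e^{-|s|},\qquad s_p=\tfrac12\log\frac{F_p}{1-F_p},\qquad \omega_p=\ell_pc_{pp}.$$
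The scatter matrix has entries $\Sigma_{pq}=\sqrt{\ell_p\ell_q}\,c_{pq}=\sqrt{\omega_p\omega_q}\,\phi(s_p-s_q)$. The cut at $p$ has gain
$$\sum_q\ell_q\frac{c_{pq}^2}{c_{pp}}=\gamma(s_p),\qquad\text{where }\gamma(s)=\sum_q\omega_q\,\phi(s-s_q)^2.$$
Let $g$ be the largest gain. Since $\gamma$ is convex between consecutive $s_p$, we have $\gamma\le g$ on $[s_1,s_{r-1}]$.

For $\alpha\le\beta$ and every $t$,
$$\phi(\alpha-t)\phi(t-\beta)=\phi(\alpha-\beta)\Big[\tfrac12\phi(\alpha-t)^2+\tfrac12\phi(\beta-t)^2+\int_\alpha^\beta\phi(s-t)^2\,ds\Big].$$
Indeed, both sides equal $\phi(\alpha-\beta)e^{-2\delta}$, where $\delta$ is the distance from $t$ to $[\alpha,\beta]$. Summing over $t=s_j$ with weights $\omega_j$ gives the entrywise bound
$$(\Sigma^2)_{pq}\le g\,(1+|s_p-s_q|)\,\Sigma_{pq}.$$

The function $(1-|s|)\phi(s)$ has Fourier transform $4\xi^2/(1+\xi^2)^2\ge0$. So the matrix with entries $(1-|s_p-s_q|)\Sigma_{pq}$ is positive semidefinite. As $\Sigma$ has nonnegative entries, it has a leading unit eigenvector $v\ge0$. Therefore
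$$\lambda_1^2\le g\sum_{p,q}v_pv_q(1+|s_p-s_q|)\Sigma_{pq}\le2g\,v^\top\Sigma v=2g\lambda_1.\qquad\square$$

**Lemma 2.** *Every chain has a partition into at most four clusters with gain at least $\lambda_1$.*

*Proof.* Assume $\lambda_1>0$. Put the first $\theta$ units of weight into a left part and the rest into a right part, dividing one point into two copies if necessary. As $\theta$ grows, the leading eigenvalue of the left part moves continuously from 0 to $\lambda_1$, and that of the right part from $\lambda_1$ to 0. Choose $\theta$ at which both have the same value $\sigma$, and let $g$ be the gain of this split.

The two parts use disjoint steps, so their scatter matrices have orthogonal ranges. By (3), $\lambda_1\le\sigma+g$. If $\sigma>0$, cut each part by lemma 1. The total gain is at least $g+\sigma/2+\sigma/2\ge\lambda_1$.

Finally, assign every original point to its nearest centroid. This reunites the two copies and does not increase the cost. $\square$

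We pass from dendrograms to chains by collapsing the level sets of a principal component. This device is familiar from the capacity method of [10].

**Lemma 3.** *For the connectivity kernel, $H_4(A)\le\Lambda_2(A)$ for every subset $A$.*

*Proof.* Assume $\lambda=\lambda_1(A)>0$. We must find at most four clusters with gain at least $\lambda$. All sums over objects are restricted to $A$.

Let $v$ be a leading unit eigenvector of $\Sigma_A$, and put $t_i=\langle v,x_i-y_A\rangle$. Then
$$\sum_im_it_i=0,\qquad\sum_im_it_i^2=\lambda,\qquad\sum_im_it_ix_i=\lambda v.$$
With $J_e=\sum_{i\in B_e}m_it_i$, the last identity reads $\sqrt{w_e}J_e=\lambda v_e$. Extend $t$ to the inner nodes, embedding each node with coordinate $\sqrt{w_e}$ on the edges above it and 0 elsewhere. Descending an edge $e$ then changes $t$ by $\sqrt{w_e}v_e=w_eJ_e/\lambda$.

Number the objects so that $t_1\le\dots\le t_r$. For $1\le p<r$, the sum $I_p=\sum_{i>p}m_it_i$ is positive, because $t$ is nonconstant with mean zero. Form the chain $z_1,\dots,z_r$ with the same weights and with steps $\ell_p=\lambda(t_{p+1}-t_p)/I_p$.

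(i) *The leading eigenvalue of the chain is at least $\lambda$.* Take $a_i=m_it_i$. Summation by parts gives
$$\Big\|\sum_ia_iz_i\Big\|^2=\sum_p\ell_pI_p^2=\lambda\sum_p(t_{p+1}-t_p)I_p=\lambda^2.$$
Since $\sum_ia_i^2/m_i=\lambda$, the claim follows from (4).

(ii) *If $a(A)=0$, then $\|\sum_ia_iz_i\|\le\|\sum_ia_ix_i\|$.* Let $s\in(t_p,t_{p+1})$ differ from all node values. Let $E_s$ be the set of edges whose end values lie on opposite sides of $s$. Telescoping from the root to leaf $i$ gives
$$\mathbf 1[t_i>s]=\mathbf 1[t_{\rm root}>s]+\sum_{e\in E_s}\operatorname{sign}(J_e)\,\mathbf 1[i\in B_e].$$
Summing against $m_it_i$ shows that $I_p=\sum_{e\in E_s}|J_e|$. Summing against $a_i$ and applying the Cauchy–Schwarz inequality then gives
$$\frac\lambda{I_p}\Big(\sum_{i>p}a_i\Big)^2\le\sum_{e\in E_s}\frac{\lambda\,a(B_e)^2}{|J_e|}.$$
Integrate over $s\in(t_1,t_r)$. The left side becomes $\|\sum_ia_iz_i\|^2$. An edge $e$ lies in $E_s$ only for $s$ in an interval of length $w_e|J_e|/\lambda$, so the right side becomes at most the sum in (2).

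By (i) and lemma 2, some partition into at most four clusters has gain at least $\lambda$ on the chain. Each difference of centroids is a combination of the points with coefficients summing to zero. By (ii), the same partition has at least this gain on the vectors $x_i$. $\square$

It remains to divide the dendrogram. We use bottom-up threshold partitioning (compare [13]). Dividing a tree according to the leading eigenvalues of its pieces is an idea from the theory of Hardy operators [6].

**Lemma 4.** *There is a partition $V=A_0\cup A_1\cup\dots\cup A_r$, with $r\le K-1$ and $A_0$ possibly empty, such that*
$$\operatorname{tr}\Sigma_{A_0}+\sum_{\nu=1}^r\Lambda_2(A_\nu)\le\Lambda_K. \tag{6}$$

*Proof.* Fix an order of the inner nodes in which children precede parents. A *run* with threshold $\tau\ge0$ visits the nodes in this order. At each node it considers the set $A$ of objects remaining below that node, and applies either the *strict* test $\lambda_1(A)>\tau$ or the *weak* test $\lambda_1(A)\ge\tau$. If the test succeeds, $A$ is removed as a piece. Let $A_1,\dots,A_r$ be the pieces and $A_0$ the final remainder. Then $\lambda_1(A_0)\le\tau$.

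(i) *A run with exactly $K-1$ pieces satisfies (6).* The range of $\Sigma_A$ is supported on the edges of paths between objects of $A$. After a removal at a node, no path between remaining objects uses an edge below that node. Hence $\Sigma_{A_0},\dots,\Sigma_{A_r}$ have pairwise orthogonal ranges.

Each piece is the union of the remainders below two children. Their scatter matrices have orthogonal ranges and norms at most $\tau$. By (3) and rank-one interlacing,
$$\lambda_2(A_\nu)\le\tau\le\lambda_1(A_\nu)\qquad(\nu\ge1).$$
So the $r$ largest eigenvalues of $\sum_{\nu\ge0}\Sigma_{A_\nu}$ are $\lambda_1(A_1),\dots,\lambda_1(A_r)$, and the others sum to the left side of (6). By (3), $\Sigma_V$ dominates this matrix in the semidefinite order, and hence eigenvalue by eigenvalue. For $r=K-1$ this proves (6).

(ii) *Choice of the threshold.* Among the finitely many values $\lambda_1(A)$, $A\subseteq V$, let $\tau$ be the least for which the all-strict run has at most $K-1$ pieces. It exists because the largest value gives no pieces. If $\tau=0$, the left side of (6) vanishes for this run, and we are done. Otherwise the all-weak run at $\tau$ equals the all-strict run at the next smaller value, so it has at least $K$ pieces.

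(iii) *Interpolation.* Switch the tests from strict to weak, one node at a time. We claim that a switch raises the number of pieces by at most one. It can only affect the switched node and its ancestors. Follow these nodes upwards, and let $\Delta$ be the number of pieces of the new run so far minus that of the old run. After each of these nodes,

- either $\Delta\le0$,
- or $\Delta=1$ and the new remainder below the node is contained in the old one.

This holds at the switched node. From the first state, $\Delta$ can only reach 1 through a removal in the new run, which leaves an empty remainder. In the second state, a removal in the new run forces one in the old run, because $\lambda_1$ is monotone under inclusion by (3). A removal in the old run alone gives $\Delta=0$. The claim follows, so some intermediate run has exactly $K-1$ pieces. $\square$

**Theorem 4.** *Every connectivity kernel satisfies $H_{4K-3}\le\Lambda_K$ for all $K$.*

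*Proof.* Take the partition of lemma 4. Keep $A_0$ as one cluster, and divide every other piece into at most four clusters by lemma 3. This gives at most $4(K-1)+1$ clusters, whose cost is bounded by (6). $\square$

## 5 Extremal Examples

We now test the constants on two families of ultra-metrics. All weights can be taken rational, so after scaling they correspond to repeated objects.

**The factor two.** Take $K$ objects of weight $W\ge1$ and one outlier of weight 1, with all dissimilarities equal to 1. The cheapest merger involves the outlier, so $H_K=W/(W+1)$. The embedded objects form a regular simplex. The squared distance from the outlier to the affine hull of the others is $(K+1)/(2K)$, which bounds $\Lambda_K$ from above. Hence
$$\frac{H_K}{\Lambda_K}\ge\frac W{W+1}\cdot\frac{2K}{K+1},$$
and no constant below 2 is valid for all $K$.

**The number of clusters.** Let $K\ge2$. We construct a dense core with outliers on many scales, for which $H_{2K-2}>\Lambda_K$.

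The core is one object of weight $W$ and height 0. For $i=1,\dots,N$ there is a group of $q$ objects, each of weight $1/q$ and height $h_i=2\sum_{p=i}^Np^{-2}<4$. The dissimilarity of two different objects is the larger of their heights, which defines an ultra-metric. We embed the core at the origin and an object $j$ of group $i$ at
$$x_j=\sum_{p=i}^N\frac{e_p}p+\sqrt{h_i/2}\;f_j,$$
where all $e_p$ and $f_j$ are orthonormal.

With $\Theta=\sum_jm_j\|x_j\|^2$, a partition costs $\Theta-\sum_\nu m(C_\nu)\|y_{C_\nu}\|^2$. The cluster containing the core contributes $\mathcal O(1/W)$ to this sum. Any other cluster, of weight $c$, contributes at most
$$\frac1c\sum_{p=1}^N\frac{\min(p,c)^2}{p^2}+\frac2q\;\le\;\frac1c\int_0^\infty\min(1,c/s)^2\,ds+\frac2q\;=\;2+\frac2q.$$
For fixed $N$ and large $q$ and $W$, we thus have $H_{2K-2}>\Theta-(4K-5)$.

On the spectral side, give coefficient $a_i/q$ to each object of group $i$. The corresponding Rayleigh quotient of the uncentered weighted Gram matrix is at least
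$$\sum_{p=1}^N\Big(\frac{a_1+\dots+a_p}p\Big)^2\Big/\sum_{i=1}^Na_i^2.$$
Use the classical test sequence for Hardy's inequality: $a_i=i^{-1/2}$ for $L<i\le L'$, and $a_i=0$ otherwise. For fixed $L$, the partial sums in this range are $2\sqrt p-\mathcal O(1)$. The quotient is therefore at least $4-o(1)$ as $L'\to\infty$.

For large $N$ we can choose $K-1$ such sequences with disjoint supports whose quotients sum to more than $4K-5$. By Ky Fan's maximum principle, the $K-1$ leading eigenvalues of that matrix do so as well. The associated subspace through the origin shows that $\Lambda_K<\Theta-(4K-5)<H_{2K-2}$.

## 6 Conclusion

For the connectivity kernel, the curve of optimal clustering costs and the curve of discarded variances agree within a factor of two in cost, and within a factor of four in the number of clusters. No separation or eigenvalue gap is required. The medoid form of the first statement, taken over all subsets and weights, holds for no other centered kernel.

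We have not determined two finer quantities. For fixed $K$, the worst ratio $H_K/\Lambda_K$ lies between $2K/(K+1)$ and 2. The number of clusters needed to reach $\Lambda_K$ in the worst case lies between $2K-1$ and $4K-3$. We conjecture that both lower values are correct.
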